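# Sharp lower bounds for finite state MCMC driven by congruential streams with long rotations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Markov chain sampler can be driven by the whole period of a congruential generator with prime modulus $N$, randomized by a Cranley–Patterson rotation. We study the limits of this method for finite state samplers whose updates are constant on boxes and whose trajectories merge. The length $s$ of the rotation vector satisfies $s/\log N\to\infty$ and $s=N^{o(1)}$. The root mean square error is governed by the summability exponent $p\in[1,2)$ of the sampler's Fourier coefficients.

Suppose that $p>1$. When a sufficiently large fixed number of streams are interleaved, the error is $N^{-1/p+o(1)}$ for almost all multipliers and seeds. For a single stream, the error averaged over moduli and multipliers has the same exponent under the generalized Riemann hypothesis. Unconditionally, almost every single stream has error at least $N^{-3/4-1/(4p)-o(1)}$.

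For a two state Metropolis sampler three streams suffice, and every exponent in $(1/2,1)$ occurs. At acceptance probability $1/2$, $p$ solves $2\zeta(p)=\pi^p$. At acceptance probability $1-\gamma$ with $0<\gamma\le1/100$, no primitive multiplier beats $N^{-1/2-2/\log(1/\gamma)}$ for large $N$.

**AMS subject classifications:** Primary 65C40; secondary 11K45, 65C05.

**Keywords and phrases:** congruential generator, lattice rule, lower bound, Metropolis algorithm, quasi-Monte Carlo.

## 1. Introduction

A Markov chain Monte Carlo (MCMC) sampler turns uniform numbers into states, and its accuracy depends on where those numbers come from. Owen and Tribble (2005) took them from the entire period of a small congruential generator. Tribble and Owen (2008) proved that this construction, with a random rotation and suitable multipliers, is consistent on finite state spaces. In their experiment its advantage over IID inputs tended to grow with the modulus. They had no rate of convergence, and left open whether the Monte Carlo rate could be improved.

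Later theory has concentrated on consistency and upper bounds. Chen, Dick and Owen (2011) treated continuous state spaces. Chen (2011) obtained nearly $1/n$ error after $n$ steps under strong contraction and further conditions. Dick, Rudolf and Zhu (2016) proved the existence of good driving sequences that depend on the chain. Du et al. (2026) note that the available theory gives no rates for the explicit constructions in use. We know of no published lower bound showing how far the congruential construction can go.

This paper gives such bounds. The sampler assigns a Fourier coefficient to each integer polynomial, and the generator removes the contribution of every polynomial that does not vanish at its multiplier. Roughly one polynomial in $N$ survives. The error should therefore be about the size of the $N$th largest coefficient, which is $N^{-1/p+o(1)}$. The upper bound follows from a standard averaging argument. The work lies in proving that a coefficient this large does survive.

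Our setting has two restrictions. The sampler must be rectangular and merging, as defined below. The rotation vector must be much longer than $\log N$, whereas the experiment of Tribble and Owen used a vector covering a single transition.

Section 2 defines the samplers, the driving sequences and $p$. Section 3 gives a formula for the error and the upper bound. Section 4 constructs many large coefficients when $p>1$, which is assumed in the next two sections. In Section 5, Theorem 1 finds the exact exponent when enough streams are interleaved. Section 6 treats a single stream: Theorem 2 rules out nearly $1/N$ error for almost all multipliers, and Theorem 3 finds the exponent of the average error under the generalized Riemann hypothesis (GRH). Section 7 computes $p$ for a two state sampler. When that sampler merges slowly, Theorem 4 gives a lower bound for every primitive multiplier. Section 8 describes what remains open.

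Several ingredients come from earlier work. The variance of a shifted lattice rule is a sum over its dual lattice; see L'Ecuyer and Lemieux (2000). Averaging over multipliers goes back to Korobov, and is combined with Jensen's inequality in Wang, Sloan and Dick (2004). Our treatment of matrix products follows Feng (2009) and Feng and Käenmäki (2011). The use of GRH to count roots of polynomials of logarithmic degree comes from Breuillard and Varjú (2022), who studied the mixing time of the $ax+b$ chain.

## 2. Background

We write $e(x)=\exp(2\pi\mathrm ix)$. Implied constants may depend on the sampler and other fixed quantities, but not on the modulus, multiplier or seeds. The modulus is always taken to be sufficiently large.

### 2.1. Samplers

A sampler on a finite set $\Omega$ is an update function $\phi:\Omega\times[0,1)^m\to\Omega$. Each transition consumes the next $m$ members of the driving sequence. With IID uniform inputs the transition matrix is $P$.

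**Definition 1.** *The sampler is rectangular if $[0,1)$ can be cut into $T$ intervals so that every $\phi(\omega,\cdot)$ is constant inside each product of $m$ of them. It is merging if, for some $\ell$, there is positive probability that $\ell$ transitions with common IID inputs send all starting states to the same state.*

Both properties are assumed throughout. A systematic scan Gibbs sampler that uses inversion on a strictly positive target has them, because inputs near zero set every coordinate to its first value.

Merging gives a $\rho\in(0,1)$ such that $\ell$ transitions fail to merge all states with probability $O(\rho^\ell)$. Hence there is a unique stationary law $\mu$, and $\|P^\ell-\mathbf 1\mu\|=O(\rho^\ell)$. Fix $f:\Omega\to\mathbb R$ and put
$$\bar f=f-\mu f,\qquad g=\sum_{j\ge0}P^j\bar f .$$

### 2.2. Congruential driving sequences

Fix a number of streams $J\ge1$. A *generator* modulo a prime $N$ consists of a multiplier $a\in\mathbb F_N^*$ and seeds $b=(b_0,\dots,b_{J-1})\in\mathbb F_N^J$. For $J=1$ we set $b_0=1$. Interleaving the streams gives
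$$z_{Ji+j}=b_ja^i,\qquad i\ge0,\quad 0\le j<J .$$

Let $s=s(N)$ be a multiple of $mJ$ with
$$s/\log N\to\infty,\qquad s=N^{o(1)}, \tag{1}$$
and let $U$ be uniform on $[0,1)^s$. For each $x\in\mathbb F_N$ form the row
$$\big(xz_i/N+U_i \bmod 1\big)_{0\le i<s}.$$
The driving sequence concatenates these $N$ rows, following the cycles of $x\mapsto a^{s/J}x$ one after another in any fixed order. For $J=1$ and a primitive root $a$, this is the construction of Tribble and Owen (2008, Sections 4 and 7) with rows of length $s$.

Each row drives $S=s/m$ transitions, so there are $n=NS=N^{1+o(1)}$ transitions in all. From any fixed starting state they produce $\omega_1,\dots,\omega_n$. The error of the generator is
$$\mathcal E=\Big(E_U\Big|\frac1n\sum_{j=1}^nf(\omega_j)-\mu f\Big|^2\Big)^{1/2}.$$

A property holds for *almost all* generators if the proportion for which it fails is $O(N^{-\delta})$ for some $\delta>0$. Primitive roots make up a proportion $\gtrsim1/\log\log N$ of the multipliers. Such a property therefore also holds for almost all generators with a primitive multiplier.

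Let $\iota(a)=(N-1)/\operatorname{ord}(a)$. For each divisor $d$ of $N-1$, at most $(N-1)/d$ multipliers have $\iota(a)=d$. The divisor bound then gives
$$E_a\,\iota(a)=N^{o(1)}. \tag{2}$$

### 2.3. Fourier coefficients

A *letter* is a vector $k\in\mathbb Z^m$. Define the matrix
$$A(k)_{\omega\omega'}=\int_{[0,1)^m}1_{\phi(\omega,u)=\omega'}\,e(-k\cdot u)\,du .$$
Then $A(0)=P$, and $A(k)\mathbf 1=0$ for $k\ne0$. Rectangularity gives $\|A(k)\|\lesssim\prod_j\max(1,|k_j|)^{-1}$, so
$$\sum_k\|A(k)\|^q<\infty\quad\text{for every }q>1. \tag{3}$$

A *word* $h$ is a string of $|h|$ letters, and $A(h)$ is the product of their matrices in order. The *entries* of $h$ are its integer components $h_0,\dots,h_{m|h|-1}$. Let $\mathcal H$ be the set of nonempty words whose first and last letters are nonzero.

**Definition 2.** *For $h\in\mathcal H$ put $c(h)=\mu A(h)g$. The summability exponent of $(\phi,f)$ is*
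$$p=\inf\Big\{q\ge1:\sum_{h\in\mathcal H}|c(h)|^q<\infty\Big\}.$$

**Lemma 1.** *For $v:\Omega\to[-1,1]$,*
$$|\mu A(h)v|\le\prod_{i:h_i\ne0}\frac T{|h_i|},\qquad \sum_{h\in\mathcal H,\,|h|=\ell}|\mu A(h)v|^2\lesssim\rho^\ell . \tag{4}$$
*Moreover $p<2$.*

*Proof.* Let $G_\ell(u_1,\dots,u_\ell)$ be the value of $v$ after $\ell$ transitions with inputs $u_j\in[0,1)^m$, averaged over a starting state with law $\mu$. Its Fourier coefficients are $\mu A(h)v$. It is bounded by 1 and constant on products of the $T$ intervals. Integrating over each product gives the first bound.

Subtracting $G_{\ell-1}(u_2,\dots,u_\ell)$ does not change coefficients whose first letter is nonzero. The difference vanishes when $u_2,\dots,u_\ell$ merge all states. Bessel's inequality gives the second bound.

By the first bound, $\sum_{|h|=\ell}|c(h)|^{3/2}\le C^\ell$ for some $C$. Interpolating with the second by Hölder's inequality shows that $\sum_{|h|=\ell}|c(h)|^q$ decays geometrically when $q<2$ is close to 2. □

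## 3. A formula for the error

Put $L=\lceil C_1\log N\rceil$, where $C_1$ is any fixed constant large enough that $\rho^L\le N^{-4}$. By (1), $2L\le S$. By (4), every word with $|c(h)|\ge N^{-1}$ has $|h|\le L$. Define
$$V=\sum_{r=0}^{J-1}\ \sum_{h\in\mathcal H,\,|h|\le L}|c(h)|^2\ 1\Big\{\sum_ih_iz_{mr+i}\equiv0 \bmod N\Big\}. \tag{5}$$

**Lemma 2.** *Every generator satisfies*
$$\mathcal E=\sqrt{V/(JS)}+O\big(\iota(a)N^{-1}\log N\big).$$

*Proof.* Let $F$ be the function $G_L$ above with $v=\bar f$. Any $L$ consecutive transitions use distinct components of $U$, so their inputs are exactly IID uniform. For $j\ge L$, the value $\bar f(\omega_j)$ therefore equals $F$ evaluated at the last $L$ inputs, except with probability $O(\rho^L)$.

Since $z_{i+s}=a^{s/J}z_i$, the window of $L$ inputs starting at transition $r\in\{0,\dots,S-1\}$ of row $x$ is
$$W(x,r)=\big(xz_{mr+i}/N+U_{(mr+i)\bmod s}\big)_{0\le i<mL}\ \bmod 1,$$
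unless it runs past the end of a cycle. There are at most $1+s\iota(a)$ cycles, each with at most $L$ such exceptions. The estimation error thus differs in $L^2$ by $O(\iota(a)L/N)$ from
$$Q=\frac1{NS}\sum_{x\in\mathbb F_N}\sum_{r=0}^{S-1}F(W(x,r)).$$

Expand $F$ in its Fourier series. Its mean is zero. A nonzero frequency consists of $\alpha$ zero letters, a word $h\in\mathcal H$, and $\beta$ zero letters. Its coefficient is $\mu A(h)P^\beta\bar f$.

Put $r'=r+\alpha \bmod S$. Averaging over $x$ retains this frequency exactly when $\sum_ih_iz_{mr'+i}\equiv0$, a condition with period $J$ in $r'$. The resulting character of $U$ has $h$ written cyclically from position $r'$, and zeros elsewhere. Because $2L\le S$, distinct pairs $(h,r')$ give distinct characters. The coefficient in $Q$ of a retained character is
$$S^{-1}\mu A(h)\sum_{\beta=0}^{L-|h|}P^\beta\bar f .$$

The last sum is within $O(\rho^{L-|h|})$ of $g$. By (4), replacing it by $g$ changes $Q$ by $O(\rho^{L/2})$ in $L^2$. After this replacement, Parseval's identity gives squared norm $S^{-2}(S/J)V$. □

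Lemma 2, (1) and (2) have the following consequence. If $\lambda<1$ and $\epsilon>0$, then for almost all generators
$$\sqrt V\gtrsim N^{-\lambda}\quad\Longrightarrow\quad\mathcal E\ge N^{-\lambda-\epsilon}. \tag{6}$$
They also give the upper bound that we want to match.

**Proposition 1.** *For every fixed $J\ge1$, the mean of $\mathcal E$ over all generators is at most $N^{-1/p+o(1)}$. Hence for each $\epsilon>0$, almost all generators have $\mathcal E\le N^{-1/p+\epsilon}$.*

*Proof.* Fix $p<q<2$. Then $V^{q/2}$ is at most the sum (5) with $|c(h)|^q$ in place of $|c(h)|^2$.

If some entry of $h$ is not divisible by $N$, the form in (5) is a nonzero polynomial, linear in $b$ and of degree $O(L)$ in $a$. It vanishes with probability $O(L/N)$. By (4), the words with all entries divisible by $N$ contribute
$$\lesssim\sum_{\ell\le L}\Big[\big(1+2\zeta(q)(T/N)^q\big)^{m\ell}-1\Big]\lesssim L^2N^{-q}.$$
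Thus $E\sqrt V\le(EV^{q/2})^{1/q}\lesssim(L/N)^{1/q}$. Apply Lemma 2 and (2), and let $q\downarrow p$. Markov's inequality gives the last claim. □

## 4. Large Fourier coefficients

For $1<q<p$, divergence of $\sum|c(h)|^q$ supplies many large coefficients at some scales. We need them at every scale, on words of a controlled form.

**Lemma 3.** *Suppose that $p>1$. There is an integer $J_0=J_0(\phi,f)\ge3$ with the following property. For every $q\in(1,p)$ there is a $B\ge1$ such that, for all large integers $M$, some set $H\subset\mathcal H$ of $M$ words satisfies:*

1. *Every $h\in H$ has $|c(h)|\ge M^{-1/q}$ and entries of modulus at most $B$.*
2. *The first three nonzero entries have the same values and the same positions $i_1<i_2<i_3<J_0$ in every $h\in H$.*

*Proof.* Call a word a *head* if its first letter is nonzero and it has at least three nonzero letters. Call it a *tail* if its last letter is nonzero. Let $\mathcal R$ be the complex span of the row vectors $\mu A(\alpha)$ over heads $\alpha$. Let $\mathcal R_0\subset\mathcal R$ consist of the vectors that annihilate $A(\beta)g$ for every tail $\beta$. Both spaces are invariant under right multiplication by $A(k)$. Write $\bar A(k)$ for the induced map on $\mathcal R/\mathcal R_0$.

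Select finitely many heads and tails whose vectors have the same spans as those of all heads and all tails. By equivalence of norms, uniformly in the word $w$,
$$\|\bar A(w)\|\asymp\max_{\alpha,\beta\text{ selected}}|c(\alpha w\beta)| . \tag{7}$$
Let $J_0$ be the largest number of entries in a selected head.

Fix $q<q_1<q_2<p$. We first show that
$$\sum_w\|\bar A(w)\|^{q_2}=\infty, \tag{8}$$
which also shows that the quotient is not zero. For $k\ne0$, the identity $A(k)\mathbf 1=0$ gives $\|A(k)P^j\|\lesssim\rho^j\|A(k)\|$. By (3), $\|\mu A(\alpha')\|^{q_2}$ is therefore summable over the $\alpha'\in\mathcal H$ with at most three nonzero letters. Every other $h\in\mathcal H$ has the form $\alpha'wk$, where $\alpha'\in\mathcal H$ has exactly three nonzero letters and $k\ne0$. For these,
$$|c(h)|\lesssim\|\mu A(\alpha')\|\,\|\bar A(w)\|\,\|A(k)\| .$$
Failure of (8) would thus contradict $q_2<p$.

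Next we pass to an irreducible family. If the $\bar A(k)$ share a nontrivial invariant subspace, put them in block triangular form. We claim that (8) holds for one of the two diagonal blocks. Otherwise, for each block, the sum over words of length $\ell$ is submultiplicative and summable in $\ell$, and so decays geometrically. The off-diagonal block of a product of length $\ell$ is a sum of $\ell$ terms. Each consists of a product from one diagonal block, one off-diagonal factor, and a product from the other diagonal block. By (3), the sum of its $q_2$th powers over words of length $\ell$ is at most a polynomial in $\ell$ times a geometrically decaying factor. This contradicts (8).

Repeating this step, we obtain an irreducible family $\tilde A$ that satisfies (8) and $\|\tilde A(w)\|\lesssim\|\bar A(w)\|$. By Burnside's theorem its products, including the identity, span the full matrix algebra. Choose a finite set $\Sigma$ of words whose products span it. Compactness gives $\kappa\in(0,1]$ with
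$$\max_{\sigma\in\Sigma}\|X\tilde A(\sigma)Y\|\ge\kappa\|X\|\,\|Y\|\quad\text{for all matrices }X,Y. \tag{9}$$

By (4) and (7), the words with $\|\tilde A(w)\|\ge\tau$ are finite in number and have length $O(\log(1/\tau))$ for small $\tau$. Since the $q_2$th powers diverge, there are arbitrarily small $\tau$ for which at least $\tau^{-q_1}$ of them have a common length. Fix such a $\tau<1$, small enough that
$$\tau^{-q_1}/|\Sigma|\ge2(\kappa\tau)^{-q},$$
and let $\mathcal W$ be the set of those words.

For each $(w_1,\dots,w_r)\in\mathcal W^r$, use (9) repeatedly and then (7) to obtain
$$|c(\alpha w_1\sigma_1w_2\cdots\sigma_{r-1}w_r\beta)|\ge\kappa_1(\kappa\tau)^r,$$
where $\kappa_1>0$ is constant. One choice of $(\alpha,\sigma_1,\dots,\sigma_{r-1},\beta)$ serves $\gtrsim2^r(\kappa\tau)^{-qr}$ of the tuples. The resulting words are distinct, share the head $\alpha$, and have entries bounded independently of $r$.

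Take the largest $r$ with $\kappa_1(\kappa\tau)^r\ge M^{-1/q}$. There are then $\gtrsim2^rM$ words, which is at least $M$ for large $M$. □

The next lemma lets us change one entry at a modest cost. Write $h[i\to k]$ for $h$ with entry $i$ replaced by the integer $k$. Let $t_1,\dots,t_T$ be the left endpoints of the intervals in Definition 1.

**Lemma 4.** *Let $h\in\mathcal H$ have $h_i\ne0$. There are complex numbers $d_1,\dots,d_T$ with*
$$k\,c(h[i\to k])=\sum_{j=1}^Td_je(-kt_j)\quad(k\ne0),\qquad \Delta:=\sum_j|d_j|\ge|c(h)| .$$
*Any $T$ consecutive positive integers include a $k$ with $|c(h[i\to k])|\ge\kappa_0\Delta/k$, where $\kappa_0>0$ depends only on the $t_j$.*

*Proof.* Integrating out all variables except variable $i$ leaves a step function on the circle with jumps only at the $t_j$. Its Fourier coefficients have the stated form. Taking $k=h_i$ gives the bound on $\Delta$. For $T$ consecutive values of $k$, the matrix $(e(-kt_j))$ is a fixed invertible Vandermonde matrix times a diagonal unitary matrix. This gives the last claim. □

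## 5. Interleaved streams

**Theorem 1.** *Consider a rectangular merging sampler with $p>1$. Assume (1) and fix $J\ge J_0$. For every $\epsilon>0$, almost all generators satisfy*
$$N^{-1/p-\epsilon}\le\mathcal E\le N^{-1/p+\epsilon}.$$

*Proof.* The upper bound is Proposition 1. For the lower bound choose $q\in(1,p)$ and $0<\eta<1/7$ with $1/q+5\eta<\min(1,1/p+\epsilon)$. Associate to a word the polynomial vector
$$v_h(y)=\Big(\sum_ih_{Ji+j}\,y^i\Big)_{0\le j<J}.$$
The congruence in (5) for $r=0$ is $b\cdot v_h(a)=0$. We will find many more than $N$ pairwise linearly independent vectors $v_h(a)$ for which $c(h)$ is large.

Take $H$ from Lemma 3 with $M=\lceil N^{1-4\eta}\rceil$. Entries $i_1,i_2,i_3$ are the constant terms of components $i_1,i_2,i_3$ of $v_h$. Apply Lemma 4 twice.

* From each $h\in H$ make $K_2=\lceil N^{3\eta}\rceil$ *parents*, by moving entry $i_2$ to distinct positive values of size $O(K_2)$.
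* From each parent make $K_1=\lceil N^{2\eta}\rceil$ *children*, by moving entry $i_1$ to distinct positive values of size $O(K_1)$. Skip values for which components $i_1$ and $i_3$ would share a complex root. Each of the $O(L)$ roots of component $i_3$ excludes at most one value.

The children are distinct and number $\asymp N^{1+\eta}$. They have length at most $L$ and satisfy
$$|c(h)|\gtrsim N^{-1/q-5\eta}. \tag{10}$$

No two children have vectors proportional over $\mathbb Q(y)$. Indeed each vector has coprime components, so the ratio would be constant, and entry $i_3$ would force it to be 1.

Call two parents *related* if their vectors are proportional over $\mathbb Q(y)$ after component $i_1$ is deleted. This is an equivalence relation. Distinct parents made from the same $h$ agree in the nonzero component $i_3$ and differ in component $i_2$, so they are unrelated. Each class therefore has at most $M$ members.

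Every $2\times2$ minor formed from two of these vectors is an integer polynomial of degree $O(L)$, with coefficients $O(LN^{6\eta})=o(N)$. A nonzero minor thus vanishes modulo $N$ at a random $a$ with probability $O(L/N)$.

Call a child *null* if its component $i_3$ vanishes at $a$. This has probability $O(L/N)$. Say that two distinct non-null children *collide* if their vectors at $a$ are proportional over $\mathbb F_N$. Fix one child. Its expected number of collisions with children of related parents, including its own parent, is
$$O(MK_1L/N)=O(LN^{-2\eta}).$$

A collision with a child of a given unrelated parent requires the vanishing of a nonzero minor that does not involve component $i_1$. That minor depends only on the two parents. At most one child of the given parent can then collide, because component $i_3$ fixes the ratio and the ratio fixes entry $i_1$ modulo $N$. The expected number of these collisions is
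$$O(MK_2L/N)=O(LN^{-\eta}).$$

By Markov's inequality, for all but a proportion $O(LN^{-\eta})$ of multipliers, at least half of the children are neither null nor in a collision. Fix such an $a$. For those children and uniform $b$, the events $b\cdot v_h(a)=0$ have probability $1/N$ and are pairwise independent. By Chebyshev's inequality one of them occurs, except with probability $O(N^{-\eta})$. Now apply (10) and (6). □

## 6. A single stream

For $J=1$ the congruence in (5) says that $a$ is a root of $h(y)=\sum_ih_iy^i$. There are no random seeds to help, so we must show that these polynomials have roots. We first use the bound of Weil (1948): if $R\in\mathbb F_N[y]$ has degree $1\le d<N$, then $|\sum_{a\in\mathbb F_N}e(R(a)/N)|\le(d-1)\sqrt N$.

**Theorem 2.** *Consider a rectangular merging sampler with $p>1$. Assume (1) and let $J=1$. For every $\epsilon>0$, almost all multipliers satisfy*
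$$\mathcal E\ge N^{-3/4-1/(4p)-\epsilon}.$$

*Proof.* Choose $q\in(1,p)$ and $\eta>0$ so that $3/4+1/(4q)+\eta$ is less than both 1 and $3/4+1/(4p)+\epsilon$. Take $H$ from Lemma 3 with $M=\lceil N^{1/4}\rceil$, and put $K=\lceil N^{3/4+\eta}\rceil$. Write
$$h(y)=y^{i_1}\big(h_{i_1}+R_h(y)\big).$$
The $R_h$ have no constant term, are distinct modulo $N$, and share their lowest nonzero term. They are therefore pairwise linearly independent over $\mathbb F_N$. The word $h[i_1\to k]$ vanishes at $a\ne0$ exactly when $k\equiv-R_h(a)$.

With $\Delta_h$ from Lemma 4, define
$$\psi_h(k)=|k\,c(h[i_1\to k])|^2/\Delta_h^2,\qquad1\le k\le K,$$
and set $\psi_h=0$ on the other residues modulo $N$. By that lemma, $0\le\psi_h\le1$ and its mean $\bar\psi_h$ is $\asymp K/N$.

Also $\psi_h$ is a linear combination of functions $1_{1\le k\le K}\,e(kt)$ with real $t$, and the coefficients have total modulus at most 1. Summing geometric series shows that its normalized Fourier coefficients modulo $N$ have total modulus $O(\log N)$.

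Let $Y_h=\psi_h(-R_h(a))$ with $a$ uniform in $\mathbb F_N$. Fourier expansion and Weil's bound give
$$EY_h=\bar\psi_h+O(N^{-1/2}\log^2N),\qquad \operatorname{Cov}(Y_h,Y_{h'})=O(N^{-1/2}\log^3N)\quad(h\ne h').$$
Thus $Z=\sum_hY_h$ has mean $\asymp N^\eta$ and variance at most $EZ+O(\log^3N)$. So $Z\ge1$ for almost all $a$. For those $a\ne0$,
$$V\ge\sum_hY_h\Delta_h^2/K^2\ge M^{-2/q}K^{-2},$$
and (6) completes the proof. □

Together with Proposition 1, this shows that almost all single streams attain nearly $1/N$ error if and only if $p=1$.

To reach the exponent $1/p$ we use the effective prime ideal theorem of Lagarias and Odlyzko (1977); see Serre (1981, Théorème 4). Let a number field have degree $d$ and discriminant $\mathfrak D$. If its Dedekind zeta function satisfies the Riemann hypothesis, then the number of its prime ideals of norm at most $x\ge2$ is
$$\operatorname{Li}(x)+O\big(\sqrt x\,(\log|\mathfrak D|+d\log x)\big), \tag{11}$$
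with an absolute constant.

**Theorem 3.** *Consider a rectangular merging sampler with $p>1$. Assume (1), $J=1$, and GRH for Dedekind zeta functions. Draw $(N,a)$ uniformly from the pairs with $N\in(X,2X]$ prime and $a\in\mathbb F_N^*$. For every $\epsilon>0$ and all large $X$,*
$$\Pr\big(\mathcal E\ge N^{-1/p-\epsilon}\big)\gtrsim(\log X)^{-5}.$$
*Consequently the mean of $\mathcal E$ is $X^{-1/p+o(1)}$.*

*Proof.* Choose $q\in(1,p)$ with $1/q<1/p+\epsilon$, and take $H$ from Lemma 3 with $M=\lceil X\rceil$. Fix an integer $K>2B(4B)^{J_0}$. Use Lemma 4 to move entry $i_2$ of each word into $[K,K+T)$. Keep at least $X/T$ words that receive the same value $k$. They are distinct and have $|c(h)|\gtrsim X^{-1/q}$.

We use the large entry as in Perron's irreducibility criterion. On $|y|=1/(4B)$, the term $ky^{i_2-i_1}$ of $h(y)/y^{i_1}$ has modulus above $2B$, and the other terms have total modulus below $2B$. By Rouché's theorem, $h$ has a root $\xi_h$ with $0<|\xi_h|<1/(4B)$.

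No other retained word $h'$ vanishes at $\xi_h$. Indeed $h-h'$ has integer coefficients bounded by $2B$, so its lowest nonzero term dominates there. The primitive minimal polynomials $G_h\in\mathbb Z[y]$ of the $\xi_h$ are therefore pairwise coprime.

Each $G_h$ divides $h$ in $\mathbb Z[y]$. It has degree $d=O(\log X)$ and Mahler measure $\mathsf M\le\sum_i|h_i|=O(\log X)$. Let $\mathcal A_h$ be the set of pairs $(N,a)$ under consideration with $G_h(a)\equiv0\bmod N$.

Multiplying $\xi_h$ by the leading coefficient of $G_h$ gives an algebraic integer whose conjugates have modulus at most $\mathsf M$. Hence $\mathbb Q(\xi_h)$ has $\log|\mathfrak D|\le d^2\log(2\mathsf M)$. By (11) it has $\gtrsim X/\log X$ prime ideals with norm in $(X,2X]$. At most $d\sqrt{2X}$ of them have composite norm, and at most $d$ lie above any one rational prime. The leading and constant coefficients of $G_h$ are nonzero and smaller than $X$ in modulus. Reducing $\xi_h$ at an ideal of prime norm thus gives a nonzero root, and
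$$|\mathcal A_h|\gtrsim X/\log^2X .$$

If $G_h$ and $G_{h'}$ have a common root modulo $N$, then $N$ divides their nonzero resultant. The resultant has modulus at most $2^{dd'}\mathsf M^{d'}(\mathsf M')^{d}=\exp(O(\log^2X))$. It has $O(\log X)$ prime factors above $X$, each giving at most $d$ common roots. So for $h\ne h'$,
$$|\mathcal A_h\cap\mathcal A_{h'}|\lesssim\log^2X .$$

Use $\lfloor\kappa X/\log^4X\rfloor$ of the words, with $\kappa>0$ small. By Bonferroni's inequality their sets $\mathcal A_h$ cover $\gtrsim X^2/\log^6X$ of the $\asymp X^2/\log X$ pairs. Each covered pair has $\sqrt V\gtrsim X^{-1/q}$. The exceptions to (6) form a proportion $O(X^{-\delta})$, so the first claim follows. It gives the lower bound on the mean, and Proposition 1 gives the upper bound. □

## 7. Example: a two state Metropolis sampler

Let $\Omega=\{0,1\}$ and $\mu(1)/\mu(0)=\theta\in(0,1)$. The sampler always proposes the other state. With $\chi=1_{[0,\theta)}$ its update is
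$$\phi(\omega,u)=(1-\omega)\chi(u).$$
It is rectangular, and any input $u\ge\theta$ merges the states. Take $f(\omega)=\omega$ and put $\gamma=1-\theta$.

**Corollary 1.** *For this sampler, $p$ is the unique root in $(1,2)$ of $\Phi(p)=1$, where*
$$\Phi(q)=\theta^q+2\sum_{k\ge1}\Big|\frac{\sin\pi k\theta}{\pi k}\Big|^q ,$$
*and Theorem 1 holds with $J_0=3$. As $\theta$ varies, $1/p$ takes every value in $(1/2,1)$. As $\gamma\to0$,*
$$\frac1p=\frac12+\frac{\log2+o(1)}{4\log(1/\gamma)} . \tag{12}$$

*Proof.* We have $A(k)f=\hat\chi(k)(\mathbf 1-f)$ and $g=\bar f/(1+\theta)$. The first letter of $h\in\mathcal H$ annihilates constants, so
$$|c(h)|=(1+\theta)^{-2}\prod_i|\hat\chi(h_i)| . \tag{13}$$
Since $\Phi(q)=\sum_k|\hat\chi(k)|^q$, the series $\sum|c(h)|^q$ converges exactly when $\Phi(q)<1$. On $(1,2]$, $\Phi$ decreases strictly and continuously from $\infty$ to $\theta$. This identifies $p$.

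The space $\mathcal R$ in Lemma 3 consists of row vectors with sum zero. It is spanned by the vector of the head $(1,1,1)$, so we may take $J_0=3$.

For $q=2-y/\log(1/\gamma)$ with $y$ fixed, a Riemann sum for $\int_{\mathbb R}(\sin\pi x/\pi x)^2dx=1$ gives
$$\Phi(q)=(1-\gamma)^q+\gamma^{q-1}(1+o(1))=1+\gamma\,(e^y-2+o(1)).$$
This proves (12). Finally $p$ is continuous in $\theta$. It tends to 1 as $\theta\to0$, because then $\Phi(q)\to0$ for each $q>1$. □

At $\theta=1/2$ the equation is $2^{-p}+2\pi^{-p}(1-2^{-p})\zeta(p)=1$, that is,
$$2\zeta(p)=\pi^p .$$
Its root is $p=1.476\ldots$. Under (1), almost every three stream generator therefore has error $N^{-0.677\ldots+o(1)}$ on this sampler.

One might search for a multiplier that is much better than a typical one. When merging is slow, no primitive multiplier improves the order of the gain in (12).

**Theorem 4.** *For this sampler let $0<\gamma\le1/100$, assume (1), and fix any $J\ge1$. For all large primes $N$, every primitive root $a$ and all seeds,*
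$$\mathcal E\ge N^{-1/2-2/\log(1/\gamma)} .$$

*Proof.* Put $D=\lfloor1/(2\gamma)\rfloor$ and $r=\lceil\log(2N)/(2\log D)\rceil$. Take $C_1$ large enough that $rD\le L$. Let $\mathcal Y\subset\mathbb Z^{rD}$ consist of the vectors having exactly one nonzero entry in each of $r$ consecutive blocks of length $D$, that entry lying in $\{1,\dots,D\}$.

Then $|\mathcal Y|=D^{2r}\ge2N$. By Cauchy–Schwarz, at least $D^{4r}/(2N)$ ordered pairs of distinct members of $\mathcal Y$ have their difference in
$$\Lambda=\Big\{h\in\mathbb Z^{rD}\setminus\{0\}:\sum_ih_iz_i\equiv0\bmod N\Big\}.$$

Give a vector the weight $\prod_i|\hat\chi(h_i)|^2$, and put $\lambda=2\gamma/\pi$. We have $|\hat\chi(k)|\ge\lambda$ for $1\le|k|\le D$, and $\theta^{2D}\ge1/3$. One block of a difference has $j\in\{0,1,2\}$ nonzero entries. It has weight at least $\lambda^{2j}/3$ and arises from at most $D^{2-j}$ pairs of blocks. Since $\lambda^2D\le1$, its weight per representation is at least $\lambda^4/3$. Using $\lambda D\ge0.31$, we obtain
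$$\sum_{h\in\Lambda}\prod_i|\hat\chi(h_i)|^2\ge\frac1{2N}\Big(\frac{(\lambda D)^4}3\Big)^r\ge\frac{e^{-6r}}{2N}.$$

Deleting the leading and trailing zeros of $h\in\Lambda$ gives a term of (5) and does not decrease the weight. Each term arises at most $rD$ times. By (13),
$$V\ge\frac{e^{-6r}}{32rDN}=N^{-1-3/\log D-o(1)} .$$
For $\gamma\le1/100$ we have $3/(2\log D)<2/\log(1/\gamma)<1/2$. Lemma 2 with $\iota(a)=1$ completes the proof. □

**Remark 1.** Individual multipliers can behave quite differently from typical ones. Take $\theta=1/2$, $J=1$ and $a=2$. By induction, for any shifts $U_i$, the set of $x$ on the circle with $2^ix+U_i\in[0,1/2)$ for $0\le i<\ell$ consists of at most $\ell$ arcs of total length $2^{-\ell}$. Up to a constant, the function $F$ in Lemma 2 is a combination of $L$ products of consecutive factors $\chi$, with bounded coefficients. So $|Q|=O(L^2/N)$, and $\mathcal E=O(N^{-1}\log^2N)$ whenever 2 is a primitive root modulo $N$.

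## 8. Discussion

For rectangular merging samplers with long rotations, congruential inputs do not have a single characteristic rate. In the setting of Theorem 1 the mean square error is smaller than the Monte Carlo order by a factor $N^{2/p-1+o(1)}$. Two state samplers already produce every power between 0 and 1. For those that merge slowly, the gain in the exponent is of order the reciprocal of the logarithm of the merging time. That conclusion is unconditional, and holds for the best primitive multiplier of a single stream as well as for a typical one.

Two gaps remain for a single stream. Theorem 3 assumes GRH, and it concerns an average over all nonzero multipliers instead of almost every primitive root. Theorem 2 has neither restriction, but its exponent does not match the upper bound.

We have not treated continuous state spaces, or rotations of fixed length, so the probit experiment of Tribble and Owen is outside our results. With a short rotation, different words produce the same character of $U$ and may cancel. A lower bound in that case would need a substitute for Lemma 2.
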